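# The active set of a least squares semidefinite program with random entrywise bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many inequality constraints are active, and which ones, in a nearest correlation matrix problem of order $n$ in which $m$ entries receive independent, uniformly distributed negative lower and positive upper bounds. Suppose that the data matrix is Gaussian, that $m\ge n^{7/4+a}$ for a fixed $a>0$, and that no row has more than $n^{o(1)}$ times the average number of bounds. We prove that the number of active bounds is asymptotic to the positive root $K$ of an explicit polynomial of degree 13, and that one spectral decomposition identifies them with $o(K)$ errors. The growth law changes at $m\asymp n^{37/20}$. When all off-diagonal entries are bounded, $K$ has order $n^{21/13}$ and the numerical rank of the solution has order $n^{10/13}$. For bounded, centered i.i.d. data and patterns containing a clique of linear size, the expected number of active bounds is $n^{21/13+o(1)}$.

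**Keywords** Semidefinite programs · Active set · Nearest correlation matrix · Random matrices

**Mathematics Subject Classification** 90C22 · 60B20 · 65K05

## 1 Introduction

Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and let $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ be the operator, Frobenius and nuclear norms. Given a symmetric matrix $G$ of order $n$ and a graph $E$ on $\{1,\dots,n\}$ with $m$ edges, we study the solution $X^*$ of

$$
\begin{array}{ll}\min&\frac12\|X-G\|_F^2\\ \text{s.t.}&X_{ii}=1,\quad i=1,\dots,n,\\ &l_{ij}\le X_{ij}\le u_{ij},\quad ij\in E,\\ &X\succeq0.\end{array}\tag{1.1}
$$

Large instances are usually solved through the dual [4, 10, 14]. The active-set method of Shen, Wang, Xue and Zhang [18] estimates which multipliers are positive and applies Newton steps only to these and to the equality multipliers. The size of its final linear systems is therefore governed by the number of active bounds. In examples E5 and E6 of [18], the data are random, $u_{ij}$ and $-l_{ij}$ are uniform on $[0,1/2]$, and there are up to 2.5 million constraints. How many of them are active, and can they be found without solving the problem?

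Identification theorems such as [9] and [18, Theorem 3.2] require an iterate close to the solution and do not estimate the size of the active set. For random data without bounds, Hansen [12] showed that the nearest correlation matrix removes almost all of an i.i.d. perturbation. For a linear Gaussian objective over correlation matrices, Montanari and Sen [16] found the leading optimal value. Recently, Esfandiari and Hajiaghayi [8] found its first correction and the optimal rank, which has order $n^{2/5}$. Bhardwaj and Narayanan [3] proved a polynomial lower bound on the rank for random graphs. Entrywise inequalities occur in the work of Bandeira, Kunisky and Wein [1], who showed that nonnegativity constraints leave the leading value of a Gaussian semidefinite program unchanged. To our knowledge, no earlier result determines the active set of a random problem of the form (1.1).

We let $u_{ij}$ and $-l_{ij}$ be uniform on $[0,b]$ and let the off-diagonal entries of $G$ have variance $\sigma^2$. Define $K>0$ by

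$$
K^{10}\Big(K+\frac{n^{3/2}}{\sigma}\Big)^3=c_*\,n\Big(\frac mb\Big)^{10},\qquad c_*=\frac{460800}{16807\,\pi^3},\tag{1.2}
$$

and put

$$
\theta=\frac1{1+\sigma Kn^{-3/2}},\qquad X^0=\operatorname{argmin}\{\|X-\theta G\|_F:\ X\succeq0,\ \operatorname{tr}X=n\}.\tag{1.3}
$$

Computing $X^0$ takes one spectral decomposition. For Gaussian $G$ and the patterns of Assumption 2.1, we prove that $(1+o(1))K$ bounds are active with probability tending to one. Up to $o(K)$ exceptions, they are the bounds violated by $X^0$ (Theorem 4.1). Note that

$$
K\sim\begin{cases}c_*^{1/10}\sigma^{3/10}\,n^{-7/20}\,m/b,& m\ll n^{37/20},\\[2pt] (c_*n)^{1/13}(m/b)^{10/13},& m\gg n^{37/20}.\end{cases}
$$

In the first regime $\theta\to1$, and in the second $\theta\to0$. Under a clique condition, which all the banded patterns considered here satisfy, we also determine the numerical rank of $X^*$ (Theorem 5.1). For bounded i.i.d. data, such as the uniform data of [18], we obtain the exponent of the expected number of active bounds when $E$ contains a clique of linear size (Theorem 6.1).

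The proof compares a feasible matrix with a dual certificate. Gaussian coordinates, a resolvent correction and a dyadic Schur complement estimate are used in [8] to treat the $n$ diagonal equations, and we use the same framework. The new ingredients concern the inequalities. We compute their collective effect, satisfy all of them exactly, and convert a small duality gap into a statement about individual constraints. The last step uses a deletion argument in the spirit of the sampling lemma [11].

Section 2 sets up the model, and Section 3 studies $X^0$ and approximate multipliers. Section 4 identifies the active set. Sections 5 and 6 treat the numerical rank and non-Gaussian data, and Section 7 concludes.

## 2 The random model and optimality conditions

### 2.1 The model

Let $d_i$ be the degree of $i$ in $E$, and let $d=2m/n$. The numbers $\sigma,b>0$ are fixed.

**Assumption 2.1** The variables $u_{ij}$ and $-l_{ij}$, $ij\in E$, are independent, uniform on $[0,b]$, and independent of $G$. The graph $E$ is deterministic, $\max_id_i\le n^{o(1)}d$, and $d\ge n^{3/4+a}$ for a fixed $a\in(0,1/20]$.

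**Assumption 2.2** The entries $G_{ij}$, $i\le j$, are independent centered Gaussians of variance $\sigma^2(1+\delta_{ij})$.

Assumption 2.1 holds throughout, and Assumption 2.2 holds in Sections 3–5. The diagonal of $G$ does not affect $X^*$.

**Remark 2.1** Example E5 of [18] uses a band of width $n_r$. Example E6 chooses $\min(n_r,n-i)$ random positions to the right of the diagonal in row $i$; we use the same positions for both bounds. In both cases $n_r\le d\le2n_r$. The band has degrees at most $2n_r$. In E6 the degrees are $O(n_r\log n)$ with probability tending to one, by Chernoff's bound, and we may condition on the pattern. Thus both patterns are covered when $n^{3/4+a}\le n_r<n$.

### 2.2 Optimality conditions

For an array $X$, let $\mathcal A(X)$ be the set of bounds that it reaches or violates:

$$
\mathcal A(X)=\{(ij,+):X_{ij}\ge u_{ij}\}\cup\{(ij,-):X_{ij}\le l_{ij}\}.
$$

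When the pair $ij$ is understood, $\operatorname{cl}(y)$ denotes the projection of $y$ onto $[l_{ij},u_{ij}]$, and $\mathbb E_{lu}$ denotes expectation over these two bounds. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$.

**Lemma 2.1** *Let $\xi_{ij}$ be the $(i,j)$ entry of the solution of (1.1) with the two bounds on $X_{ij}$ deleted. Then $X^*_{ij}=\operatorname{cl}(\xi_{ij})$. Almost surely $\mathcal A(X^*)=\mathcal A(\xi)$, and these are exactly the bounds with a positive multiplier at any KKT point. Moreover,*

$$
\mathbb E|\mathcal A(X^*)|\asymp\mathbb E\sum_{ij\in E}|X^*_{ij}|.\tag{2.1}
$$

*Proof* Minimize the objective subject to the remaining constraints and $X_{ij}=y$. The value is strictly convex in $y$ on an interval containing $0$, and it is smallest at $\xi_{ij}$. Its minimizer over $[l_{ij},u_{ij}]$ is therefore $\operatorname{cl}(\xi_{ij})$.

If an active bound had a zero multiplier, $X^*$ would satisfy the KKT conditions of the reduced problem, and $\xi_{ij}$ would equal that bound. This has probability zero, because $\xi_{ij}$ is independent of $(l_{ij},u_{ij})$.

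Finally, given $\xi_{ij}$, a bound at $ij$ is active with probability $\min(|\xi_{ij}|,b)/b$. The number $\mathbb E_{lu}|\operatorname{cl}(\xi_{ij})|$ lies between $\frac12\min(|\xi_{ij}|,b)$ and $\min(|\xi_{ij}|,b)$. This proves (2.1). □

In particular, after correct identification, the Newton system (3.15) of [18] has order $n+|\mathcal A(X^*)|$.

### 2.3 Probabilistic tools

We always take $n$ large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $Z\prec y$, or $Z=O_\prec(y)$, if $(\mathbb E\|Z\|^q)^{1/q}\le n^\delta y$ for all fixed $q\ge2$ and $\delta>0$, uniformly in any indices. This relation is preserved by products and by maxima over polynomially many indices. It implies $\|Z\|\le n^\delta y$ w.o.p. for each $\delta>0$.

We use the following results, often conditionally.

**(T1)** For independent centered matrices $Z_i$ with dimensions at most $n$, the $L^q$ norm of $\|\sum Z_i\|$ is at most

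$$
C_q\log n\,\Big(\big\|\textstyle\sum\mathbb EZ_iZ_i^T\big\|^{1/2}+\big\|\sum\mathbb EZ_i^TZ_i\big\|^{1/2}+(\mathbb E\max_i\|Z_i\|^q)^{1/q}\Big).
$$

This follows from [5, Theorem A.1] by symmetrization and dilation.

**(T2)** If the $z_i$ are independent and $(z_i')$ is an independent copy, the $L^q$ norm of $\|\sum_{i\ne j}h_{ij}(z_i,z_j)\|$ is at most 8 times that of $\|\sum_{i\ne j}h_{ij}(z_i,z'_j)\|$ [6, Theorem 3.1.1].

**(T3)** For a standard Gaussian vector $z$, we have $\|f(z)-\mathbb Ef(z)\|_{L^q}\le C_q\big\|\,\|\nabla f(z)\|\,\big\|_{L^q}$ [17]. In particular, $z^TTz-\operatorname{tr}T\prec\|T\|_F$. The singular values of a standard Gaussian $\ell\times k$ matrix lie within $\sqrt k+y$ of $\sqrt\ell$ with probability at least $1-2e^{-y^2/2}$ [19].

**(T4)** A function on $SO(p)$ that is $L$-Lipschitz in the Frobenius norm deviates from its Haar mean by more than $yL$ with probability at most $2e^{-cpy^2}$ [15, Theorem 5.17].

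**(T5)** For the data considered in this paper, w.o.p. every eigenvalue of $G/(\sigma\sqrt n)$ is within $n^{-3/5}$ of the corresponding quantile of the semicircle law on $[-2,2]$. See [7, Theorem 2.2] and [2, Theorem 2.9].

## 3 The spectral predictor

### 3.1 Scales and eigenvalues

Put $s=\sigma\sqrt n$, $H=G/s$, $\alpha=\theta s$, and

$$
\zeta=\sqrt{\frac\pi2}\,\frac{bK}m,\quad r=\frac{10}{7\zeta^2},\quad \epsilon=\Big(\frac{3\pi r}{2n}\Big)^{2/3},\quad \beta=\frac K{n^2},\quad \tau=\frac{K\zeta^2}{3n}.\tag{3.1}
$$

Here $\zeta$ will be the typical size of an off-diagonal entry, and $n\tau$ the cost of enforcing the bounds. Substitution in (1.2) and (1.3) gives, with $z\sim N(0,1)$,

$$
\frac1\alpha=\frac1s+\beta=\frac{4\epsilon^{5/2}}{15\pi},\qquad \beta=\frac{d\zeta}{\sqrt{2\pi}\,bn},\qquad \tau=\frac{d\,\mathbb E|\zeta z|^3}{12b}.\tag{3.2}
$$

Hence $\alpha\epsilon\asymp n\zeta^2\asymp\epsilon^{-3/2}$ and $\tau\asymp\alpha\beta\epsilon$. If $d\le n^{17/20}$, then $\epsilon\asymp n^{-1/5}$, $\alpha\asymp s$ and $\tau\asymp dn^{-21/20}$. Otherwise $\tau\asymp\epsilon\asymp(dn^{-3/2})^{4/13}$. We measure errors by $\omega=n^{-a/10}$. In both cases,

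$$
\zeta\le\epsilon^{3/2}\lesssim\omega^{10}\tau,\qquad \tau\lesssim\epsilon\le\omega^{28},\qquad n\zeta^3\lesssim\omega^{10}.\tag{3.3}
$$

Until the end of Section 5 we condition on eigenvalues of $H$ satisfying (T5). All estimates are uniform in these eigenvalues.

Write $(\cdot)_+$ for the positive part of a number or a symmetric matrix, and $y_-=(-y)_+$. Then $X^0=\alpha(H-tI)_+$, where $t$ is determined by $\operatorname{tr}X^0=n$. The semicircle integral of $(\lambda-2+y)^j$ over $\lambda>2-y$ equals $c_jy^{j+3/2}(1+O(y))$, where

$$
(c_0,c_1,c_2)=\Big(\frac2{3\pi},\frac4{15\pi},\frac{16}{105\pi}\Big).
$$

By (T5) and (3.2), with relative errors $O(\epsilon)$,

$$
2-t\sim\epsilon,\qquad \operatorname{rank}X^0\sim r,\qquad \|X^0\|_F^2\sim n^2\zeta^2,\qquad \beta\|X^0\|_F^2\sim3n\tau.\tag{3.4}
$$

Also $\|X^0\|\lesssim n\zeta^2$, so $\beta\|X^0\|\lesssim\tau$.

Let $S=(tI-H)_+$ and $\eta=\omega^{-3}\epsilon$. Let $P$ be the spectral projection of $S$ for $[0,\eta]$, and put $k=\operatorname{rank}P$, $Q=I-P$ and $p=n-k$. We have $\|S\|\le5$. For $y\ge\epsilon$, the matrix $S$ has $O(ny^{3/2})$ eigenvalues in $[0,y]$. Moreover $k\asymp n\eta^{3/2}$, so

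$$
\zeta\le k/n\le\omega^5\tau,\qquad \zeta^{-2}\le k\le\omega d.\tag{3.5}
$$

The semicircle integral of $(2+y-\lambda)^{-1}$ is $1-O(\sqrt y)$ for $y\ge0$. If $T$ denotes the inverse of $S$ on the range of $Q$, extended by zero, it follows that

$$
\frac{\operatorname{tr}T}p\le1+O(\omega),\qquad \chi:=\frac{\operatorname{tr}\big(Q(S+\omega^2I)^{-1}\big)}p=1+O(\omega).\tag{3.6}
$$

Since $H=tI-S+(1/s+\beta)X^0$, problem (1.1) is equivalent to minimizing

$$
J(X)=\langle S,X\rangle-\beta\langle X^0,X-X^0\rangle+\frac1{2s}\|X-X^0\|_F^2\tag{3.7}
$$

over the same feasible set.

### 3.2 Gaussian coordinates

Write $X^0=U\Lambda U^T$, where $U$ consists of the $k$ leading eigenvectors of $H$ and $\Lambda$ is diagonal. By orthogonal invariance, we may enlarge the probability space so that $U=g(g^Tg)^{-1/2}$, where $g$ is a standard Gaussian $n\times k$ matrix with rows $g_i$. Given $g$ and the bounds, the restriction of $H$ to the range of $Q$ is a fixed matrix conjugated by a Haar rotation $O\in SO(p)$.

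Set $V=g/\sqrt n$, $w_i=\Lambda g_i/n$ and $x=V\Lambda V^T$. Given $g_i$, the entries $x_{ij}=\langle w_i,g_j\rangle$, $j\ne i$, are independent $N(0,\|w_i\|^2)$ variables. By (T1),

$$
V^TV=I+O_\prec(\sqrt{k/n}),\qquad V^T\operatorname{diag}(d_i/d)V=I+O_\prec(\sqrt{k/n}).\tag{3.8}
$$

**Lemma 3.1** *We have $\|w_i\|=\zeta(1+O_\prec(\epsilon))$ and $X^0_{ij}-\delta_{ij}\prec\zeta$. For $i\ne j$, we have $x_{ij}\prec\zeta$ and $X^0_{ij}-x_{ij}\prec\zeta\sqrt{k/n}$.*

*Proof* The first claim follows from (T3) applied to $g_i^T\Lambda^2g_i$, because $\|\Lambda^2\|_F\lesssim n^2\zeta^3$. It implies $x_{ij}\prec\zeta$.

For a unit vector $v$, the vector $U^Tv$ has the law of the first $k$ coordinates of $z/\|z\|$, with $z$ standard Gaussian in $\mathbb R^n$. Thus (T3) and polarization give, for any fixed symmetric $A$,

$$
(UAU^T)_{ij}-\delta_{ij}\operatorname{tr}A/n\prec\|A\|_F/n.\tag{3.9}
$$

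Apply this with $A=\Lambda$, and then with $A=(V^TV)^{1/2}\Lambda(V^TV)^{1/2}-\Lambda$. The latter matrix is independent of $U$ and has Frobenius norm $O_\prec(n\zeta\sqrt{k/n})$. □

### 3.3 Approximate multipliers

Our approximate multiplier at $ij\in E$ is half the violation,

$$
Y_{ij}=\tfrac12\big(x_{ij}-\operatorname{cl}(x_{ij})\big).
$$

Matrices defined on $E$ are extended symmetrically and by zero. Direct integration gives

$$
\mathbb E_{lu}Y_{ij}^2\le\frac{|x_{ij}|^3}{12b},\qquad \mathbb E_{lu}\big[Y_{ij}\operatorname{cl}(x_{ij})\big]\le\frac{|x_{ij}|^3}{12b}.\tag{3.10}
$$

Also $M_{ij}:=\mathbb E_{lu}Y_{ij}=\phi(x_{ij})$, where $\phi$ is odd and $\phi'(y)=\frac12\min(|y|/b,1)$.

The next lemma explains the factor $\theta$. On the leading eigenspace, the mean multiplier acts as the gradient of an additional penalty $\frac\beta2\|X\|_F^2$.

**Lemma 3.2** *W.o.p., $\|M\|\le\omega\sqrt\tau$ and $\|PMP-\beta X^0\|\le\omega\tau$.*

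*Proof* Let $g'$ be an independent copy of $g$, with corresponding $V'$ and $w_j'$. Put $M'_{ij}=\phi(\langle g_i,w'_j\rangle)$ for ordered pairs with $ij\in E$, and zero otherwise. By (T2), it suffices to bound the moments of $M'$ and $V^TM'V'-\beta\Lambda$.

Condition on $g'$. The rows $M'_i$ are independent and centered. For a vector $v$, let $v^{(i)}$ be its restriction to the neighbors of $i$. The gradient of $\langle M_i',v\rangle$ in $g_i$ has norm at most

$$
n^{-1}\|\Lambda\|\,\|g'\|\max_j|\phi'(\langle g_i,w_j'\rangle)|\;\|v^{(i)}\|.
$$

By (T3), the conditional $L^q$ norm of $\langle M'_i,v\rangle$ is at most $\Xi\|v^{(i)}\|$, where $\Xi\prec\sqrt n\zeta^3$ does not depend on $v$. Put $\mu=\sqrt{nd}\,\zeta^3\lesssim\omega^5\sqrt\tau$. Summing second moments over $i$ gives $\sum_i\mathbb E[M_i'M_i'^T\mid g']\prec\mu^2$. Also $\|M_i'\|\prec\sqrt d\zeta^2\le\mu$. Hence (T1) gives $M'\prec\mu$.

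Next, $V^TM'V'=n^{-1}\sum_ig_ih_i^T$ with $h_i=g'^TM_i'$. The rows of $g'$ indexed by the neighbors of $i$ form a matrix of norm $O_\prec(\sqrt d)$. The conditional $L^q$ norms of $\langle h_i,v\rangle$ are therefore $O_\prec(\mu)$, uniformly over unit vectors $v$. By (T1) and Hölder's inequality, $V^TM'V'$ differs from its conditional mean by $O_\prec(\mu\sqrt{k/n})$.

Gaussian integration by parts shows that this mean is

$$
n^{-1}\Lambda V'^T\operatorname{diag}\big(d_j\,\mathbb E_z\phi'(\|w_j'\|z)\big)V'.
$$

By Lemma 3.1 and (3.2), $\mathbb E_z\phi'(\|w_j'\|z)=(n\beta/d)(1+O_\prec(\epsilon))$. Using (3.8), we obtain $V^TMV-\beta\Lambda\prec\omega^2\tau$. The first relation in (3.8) lets us replace $V$ by $U$ w.o.p. □

We turn to the fluctuations. Call a matrix $N$ *admissible* if $N_{ij}=\nu(x_{ij};l_{ij},u_{ij})$ on $E$, where for every $y$ the function $\nu=\nu(y;l,u)$ satisfies

$$
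\mathbb E_{lu}\nu=0,\qquad |\nu|\lesssim|y|+\zeta,\qquad \mathbb E_{lu}\nu^2\le\frac{|y|^3}{12b}+O\big(\omega(|y|+\zeta)^3\big).
$$

**Lemma 3.3** *If $N$ is admissible, then $N\prec\sqrt\tau$. Moreover, w.o.p., $\|PNP\|\le\omega\tau$ and $\|NP\|^2\le(1+O(\omega))\tau$.*

*Proof* Given $g$, the entries on $E$ are independent, centered and bounded by $O_\prec(\zeta)$. Their variances sum to $O_\prec(\tau)$ in each row. Let $|A|$ be the largest row norm of $A$. If $A$ and $B$ are independent of the bounds, (T1) applied to the sum over edges gives

$$
A^TNB\prec\sqrt\tau\,\big(\|A\|\,|B|+|A|\,\|B\|\big),\tag{3.11}
$$

conditionally on $A$ and $B$. Thus $N\prec\sqrt\tau$ and $V^TNV\prec\sqrt{\tau k/n}$, which proves the first two claims. Applying (T1) to a single row also gives $|NV|\prec\sqrt{\tau k/n}$.

Let $D=\operatorname{diag}(\sum_jN_{ij}^2)$. Then $N^2-D$ is a sum over pairs of distinct edges. Its decoupled version is $NN'-D'$, where $N'$ uses fresh bounds and $D'_{ii}=\sum_jN_{ij}N'_{ij}\prec\zeta\sqrt\tau$. By (T2), and (3.11) with $A=V$ and $B=N'V$,

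$$
V^T(N^2-D)V\prec\tau\sqrt{k/n}.
$$

Given $g_i$ alone, the terms of $D_{ii}$ are i.i.d. By (T1), their sum is within $O_\prec(\zeta\sqrt\tau)$ of its conditional mean. Lemma 3.1 and (3.2) now give, w.o.p.,

$$
D_{ii}\le(1+O(\omega))\tau d_i/d+\omega\tau .
$$

The last claim follows from (3.8). □

## 4 Identification of the active set

### 4.1 A feasible matrix

**Lemma 4.1** *W.o.p., there is a feasible $\hat X$ with $J(\hat X)\le(1+O(\omega))n\tau$.*

*Proof* Put $\kappa=\omega\zeta$, and call $ij\in E$ *narrow* if $u_{ij}-l_{ij}<2\kappa$. Let $\operatorname{cl}'(y)$ be zero for a narrow pair and the projection onto $[l_{ij}+\kappa,u_{ij}-\kappa]$ otherwise. Then $|\operatorname{cl}'-\operatorname{cl}|\le2\kappa$.

The function $\nu_0=\frac12(y-\operatorname{cl}'(y))$ vanishes unless $\min(u,-l)\le|y|+2\kappa$. Therefore $\mathbb E_{lu}|\nu_0|\lesssim(|y|+\zeta)^2$. By (3.10), $\nu=\nu_0-\mathbb E_{lu}\nu_0$ defines an admissible $N$. On $E$,

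$$
x_{ij}-2N_{ij}=\operatorname{cl}'(x_{ij})+O_\prec(\zeta^2).\tag{4.1}
$$

*Step 1: randomness of the bounds.* Put $B=NX^0N$. We claim that

$$
(NX^0)_{ij}=N_{ij}+O_\prec(\zeta\sqrt\tau),\qquad B_{ij}\prec\zeta\sqrt\tau+\delta_{ij}\tau.\tag{4.2}
$$

The first estimate is (T1) applied to $\sum_hN_{ih}(X^0-I)_{hj}$.

For $i\ne j$, let $N^\circ$ be $N$ with the entries $(i,j)$ and $(j,i)$ set to zero. The same argument shows that all entries of $X^0N^\circ$ are $O_\prec(\zeta)$. Rows $i$ and $j$ of $N^\circ$ are conditionally independent, so (T1) gives $(N^\circ X^0N^\circ)_{ij}\prec\zeta\sqrt\tau$. Restoring $N_{ij}$ adds $O_\prec(\zeta^2)$. Finally, $\sum_h|N_{ih}|\prec d\zeta^2$, so $B_{ii}\prec d\zeta^3\asymp\tau$.

*Step 2: randomness of the rotation.* Define

$$
L=P+\chi^{-1}Q(S+\omega^2I)^{-1},\qquad \tilde X=(I-LN)X^0(I-NL)\succeq0.
$$

The matrix $F=L-I$ is supported on the range of $Q$, has trace zero, and has norm $O(\omega^{-2})$. Condition on $g$ and the bounds. Rotation invariance gives $\mathbb E_OF=0$ and

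$$
\mathbb E_O\,FBF=\frac{\operatorname{tr}F^2}{(p+2)(p-1)}\Big(\operatorname{tr}(QB)\,Q+\big(1-\tfrac2p\big)QBQ\Big).
$$

We have

$$
\|NX^0e_j\|\prec\sqrt{n\tau}\,\zeta,\qquad \operatorname{tr}B\prec n\tau,\qquad \|B\|\prec n\tau\zeta^2\lesssim\sqrt n\,\epsilon^{1/4}\zeta.
$$

Also $Q_{ij}\prec\zeta$ for $i\ne j$, by (3.9). Thus (T4) shows that the $(i,j)$ entries of $FNX^0$, $FB$ and $FBF$ are $O_\prec(\omega^{-4}(\epsilon^{1/4}\zeta+\delta_{ij}\tau))$. Together with (4.1), (4.2) and Lemma 3.1, this gives

$$
\tilde X_{ij}=\operatorname{cl}'(x_{ij})+O_\prec(\omega^3\zeta)\quad(ij\in E),\qquad \tilde X_{ii}=1+O_\prec(\omega^{-4}\tau).\tag{4.3}
$$

Since $SX^0=0$ and $LSL\preceq\chi^{-1}L$, we have $\langle S,\tilde X\rangle\le\chi^{-1}\langle I+F,B\rangle$. By (T4), $|\langle F,B\rangle|\le\omega\operatorname{tr}B$ w.o.p. Moreover $\operatorname{tr}B\le n\|NP\|^2$. Lemma 3.3 and (3.6) give

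$$
\langle S,\tilde X\rangle\le(1+O(\omega))n\tau\ \text{ w.o.p.},\qquad \|\tilde X-X^0\|_F\prec\omega^{-2}\sqrt\tau\,\|X^0\|_F.\tag{4.4}
$$

*Step 3: exact feasibility.* Let $\Theta$ be the restriction of $\tilde X$ to the narrow pairs. Each row has $O_\prec(d\kappa^2+1)$ such pairs, and w.o.p. their entries are at most $\kappa$ in absolute value. Hence $\|\Theta\|\le\omega^2\tau$ w.o.p. Set

$$
X'=\tilde X-\Theta+\|\Theta\|I\succeq0,\qquad \Gamma=\operatorname{diag}(X'_{ii})^{-1/2},\qquad \hat X=\Gamma X'\Gamma.
$$

By (4.3), $\|\Gamma-I\|\le\omega^{-5}\tau$ w.o.p. The matrix $\hat X$ has unit diagonal, vanishes at narrow pairs, and is within $\kappa$ of $\operatorname{cl}'(x_{ij})$ at the other pairs of $E$. It is therefore feasible.

For any $0\preceq A\preceq5I$, the triangle inequality for $\|A^{1/2}\Gamma X'^{1/2}\|_F$ gives

$$
\langle A,\hat X\rangle^{1/2}\le\big(\langle A,\tilde X\rangle+\omega n\tau\big)^{1/2}+\omega\sqrt{n\tau}.\tag{4.5}
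$$

Also $\|\hat X-\tilde X\|_F\le\omega^{-6}\tau\|\tilde X\|_F$.

It follows from (4.4) that $\langle S,\hat X\rangle\le(1+O(\omega))n\tau$ and $\|\hat X-X^0\|_F\le\omega^{-3}\sqrt\tau\|X^0\|_F$ w.o.p. Since $\beta\|X^0\|_F^2\lesssim n\tau$ and $\|X^0\|_F^2/s\lesssim n\epsilon$, the last two terms of (3.7) are $O(\omega n\tau)$. □

### 4.2 A dual certificate

**Lemma 4.2** *If $N$ is admissible, then w.o.p.*

$$
S-\beta X^0+M+N\succeq-(1+O(\omega))\tau I.
$$

*Proof* Put $Z=M+N$ and condition on $g$ and the bounds. By Lemmas 3.2 and 3.3, we may assume that

$$
\|Z\|\le\omega^{-1/4}\sqrt\tau,\qquad \|ZP\|^2\le(1+O(\omega))\tau,\qquad \|PZP-\beta X^0\|\le2\omega\tau.
$$

Since $\operatorname{tr}Z=0$, we also have $|\operatorname{tr}(QZ)|\le k\|Z\|$.

Let $Q_j$ be the spectral projection of $S$ for $(2^j\eta,2^{j+1}\eta]$, $j\ge0$. Its rank is $O(n(2^j\eta)^{3/2})$, and only $O(\log n)$ of these projections are nonzero. For unit vectors $v,v'$ in the range of $Q$, the function $O\mapsto\langle Ov,ZOv'\rangle$ is $2\|Z\|$-Lipschitz. Its mean has absolute value at most $k\|Z\|/p$. Applying (T4) over $1/4$-nets gives, w.o.p.,

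$$
\|Q_iZQ_j\|\lesssim\|Z\|(2^j\eta)^{3/4}\qquad(i\le j).
$$

Summing the blocks yields $\|T^{1/2}ZT^{1/2}\|\lesssim\|Z\|\eta^{-1/2}\log^2n=o(\omega)$. Hence $Q(S+Z)Q\succeq(1-\omega)QSQ$.

For a fixed unit vector $v$ in the range of $Q$, the function $\|T^{1/2}v\|$ is $\eta^{-1/2}$-Lipschitz in $O$. By (3.6), its mean is at most $1+O(\omega)$. Apply (T4) over an $\omega$-net of the unit sphere in the range of $QZP$. The net has at most $(3/\omega)^k$ points, and $k\log n=o(n\eta\omega^2)$. Thus, w.o.p.,

$$
\|T^{1/2}ZP\|^2\le(1+O(\omega))\tau.
$$

For $v=Pv$ and $v'=Qv'$, the quadratic form of $S-\beta X^0+Z$ at $v+v'$ is now at least

$$
-2\omega\tau\|v\|^2+2\langle v',Zv\rangle+(1-\omega)\langle v',Sv'\rangle\ \ge\ -2\omega\tau\|v\|^2-\frac{\|T^{1/2}Zv\|^2}{1-\omega}.
$$

This proves the lemma. □

### 4.3 The active set

The multiplier $Y$ controls only the bounds that $x$ violates. To control the others, we add a small multiplier on the bounds that $x$ narrowly satisfies.

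**Proposition 4.1** *We have*

$$
\mathbb E\sum_{ij\in E}|\xi_{ij}-X^0_{ij}|\lesssim\omega^{1/4}m\zeta,\qquad \mathbb E\|X^*-X^0\|_F^2\lesssim\omega sn\tau.
$$

*Proof* For $ij\in E$, write $y=x_{ij}$. Put $Y'_{ij}=0$ if $|y|>b/2$, and otherwise

$$
Y'_{ij}=\zeta\,\mathbf 1\{0<u_{ij}-y_+\le\zeta\}-\zeta\,\mathbf 1\{0<-l_{ij}-y_-\le\zeta\}.
$$

Then $\mathbb E_{lu}Y'_{ij}=0$, $\mathbb E_{lu}Y_{ij}'^2\le2\zeta^3/b$ and $Y_{ij}Y'_{ij}\le0$. By (3.10), $N=Y-M+\sqrt\omega\,Y'$ is admissible.

Pair the inequality of Lemma 4.2 with $X^*$. Using (3.4), (3.7) and $J(X^*)\le J(\hat X)$, we get, w.o.p.,

$$
\frac{\|X^*-X^0\|_F^2}{2s}-\langle Y+\sqrt\omega\,Y',X^*\rangle\le-n\tau+O(\omega n\tau).
$$

All terms have polynomially bounded second moments, so we may take expectations. By (3.10), (3.2) and Lemma 3.1,

$$
2\sum_E\mathbb E[Y_{ij}\operatorname{cl}(x_{ij})]\le(1+O(\omega))n\tau.
$$

Adding these inequalities, and using Lemma 2.1 and $n\tau\asymp m\zeta^3$, gives

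$$
\frac{\mathbb E\|X^*-X^0\|_F^2}{4s}+\sum_E\mathbb E\Big[Y_{ij}\big(\operatorname{cl}(x_{ij})-\operatorname{cl}(\xi_{ij})\big)-\sqrt\omega\,Y'_{ij}\operatorname{cl}(\xi_{ij})\Big]\le C\omega m\zeta^3.\tag{4.6}
$$

Fix $ij$ and condition on everything except its two bounds. Then $y$ and $\xi=\xi_{ij}\in[-1,1]$ are fixed. We may assume $|y|\le b/2$, since this holds w.o.p. Write $|\xi-y|=f+f'$, where

$$
f=(y_+-\xi_+)_++(y_--\xi_-)_+,\qquad f'=(\xi_+-y_+)_++(\xi_--y_-)_+ .
$$

The first term in the brackets of (4.6) is always nonnegative. If $y>\xi_+$, its conditional mean is at least

$$
\frac1{2b}\int_{\xi_+}^y(y-u)(u-\xi_+)\,du=\frac{f^3}{12b}.
$$

By symmetry, the lower bound $f^3/(12b)$ holds in all cases.

For the second term, assume by symmetry that $\xi\ge0$, so that $\operatorname{cl}(\xi)=\min(\xi,u)$. Then

$$
-\mathbb E_{lu}\big[Y'_{ij}\operatorname{cl}(\xi)\big]=\frac{\zeta^2}b\int_0^\xi\Big(\min\Big\{1,\frac{(z-y_+)_+}\zeta\Big\}-\min\Big\{1,\frac zb\Big\}\Big)\,dz.
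$$

On $[0,y_++\zeta]$, the subtracted term integrates to at most $(|y|+\zeta)^2/b$. Beyond this interval the integrand is nonnegative, and it is at least $1/4$ up to $z=3b/4$. Since $f'\le1$, the whole expression is at least

$$
c\,\zeta^3\min\{(f'/\zeta)^2,f'/\zeta\}-C\zeta^2(|y|+\zeta)^2.
$$

Insert both bounds in (4.6). The negative terms total $O(\sqrt\omega\,m\zeta^4)$ and can be absorbed on the right. This proves the second assertion, together with

$$
\frac1m\sum_E\mathbb E(f/\zeta)^3\lesssim\omega,\qquad \frac1m\sum_E\mathbb E\min\{(f'/\zeta)^2,f'/\zeta\}\lesssim\sqrt\omega.
$$

Use Hölder's inequality for $f$, and $z\le\omega^{1/4}+\omega^{-1/4}\min(z^2,z)$ for $z=f'/\zeta$. We obtain $\sum_E\mathbb E|\xi_{ij}-x_{ij}|\lesssim\omega^{1/4}m\zeta$. Lemma 3.1 lets us replace $x$ by $X^0$. □

**Theorem 4.1** *Suppose that Assumptions 2.1 and 2.2 hold, and define $K$ and $X^0$ by (1.2) and (1.3). There is $c>0$ such that, for large $n$, with probability at least $1-n^{-c}$,*

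$$
\big|\,|\mathcal A(X^*)|-K\,\big|\le n^{-c}K,\qquad |\mathcal A(X^*)\,\triangle\,\mathcal A(X^0)|\le n^{-c}K.
$$

*Proof* The numbers $\xi_{ij}$ and $X^0_{ij}$ are independent of the bounds at $ij$. The expected number of those bounds lying between them is at most $\mathbb E|\xi_{ij}-X^0_{ij}|/b$. Since $K\asymp m\zeta$, Lemma 2.1 and Proposition 4.1 give

$$
\mathbb E|\mathcal A(X^*)\triangle\mathcal A(X^0)|\lesssim\omega^{1/4}K.
$$

In the same way, Lemma 3.1 gives $\mathbb E|\mathcal A(X^0)\triangle\mathcal A(x)|\le\omega K$.

Given $g_i$, the number of elements of $\mathcal A(x)$ incident to $i$ is binomial. It has $d_i$ trials and success probability

$$
\mathbb E_z\min(\|w_i\||z|/b,1)=(K/m)(1+O_\prec(\epsilon)).
$$

Its deviation from its mean is $O_\prec(\sqrt{d\zeta})$. Summing over $i$ gives $|\mathcal A(x)|=(1+O(\omega))K$ w.o.p. Markov's inequality proves the theorem for any $c<a/80$, and (T5) removes the conditioning on the eigenvalues. □

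## 5 The numerical rank

To pass from entrywise to spectral information, we must exclude a small number of large entries. The next lemma does so for all feasible matrices at once and does not use Assumption 2.2. Its proof is a change of measure of the kind used for PAC-Bayesian margin bounds [13].

**Lemma 5.1** *Let $R\succ0$ be independent of the bounds, with $R_{ii}\le2$ and $|R_{ij}|\le\zeta$ for $i\ne j$. W.o.p., for every feasible $X$ and every $y\ge8\zeta$,*

$$
\sum_{ij\in E}X_{ij}^2\,\mathbf 1\{|X_{ij}|>y\}\lesssim\frac{\log^2n}y\,\big(1+\operatorname{tr}(R^{-1}X)\big).
$$

*Proof* Fix $\lambda\in[\zeta,1]$ and let $q=\lceil C\lambda^{-2}\log n\rceil$. Let $\mathbb P_\Sigma$ be the law of $q$ independent $N(0,\Sigma)$ vectors $z_h$, and put $Z=q^{-1}\sum_hz_hz_h^T$. Define

$$
\Phi(Z)=\frac1b\sum_E(|Z_{ij}|-2\lambda)_+,\qquad \mathcal C=\{l_{ij}-2\lambda\le Z_{ij}\le u_{ij}+2\lambda\text{ for all }ij\in E\}.
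$$

For fixed $Z$, the probability of $\mathcal C$ over the bounds is at most $e^{-\Phi(Z)}$. By Fubini's theorem and Markov's inequality, w.o.p.

$$
\int_{\mathcal C}e^\Phi\,d\mathbb P_R\le e^{\log^2n}.\tag{5.1}
$$

Fix bounds satisfying (5.1) and a feasible $X$. The event $\mathcal D=\{|Z_{ij}-X_{ij}|\le2\lambda\text{ on }E\}$ is contained in $\mathcal C$. For large $C$, Bernstein's inequality gives $\mathbb P_{R+X}(\mathcal D)\ge1/2$. The relative entropy of $\mathbb P_{R+X}$ with respect to $\mathbb P_R$ is

$$
\tfrac q2\big(\operatorname{tr}(R^{-1}X)-\log\det(I+R^{-1}X)\big)\le\tfrac q2\operatorname{tr}(R^{-1}X).
$$

The data processing inequality therefore gives $\mathbb P_R(\mathcal D)\ge\frac14e^{-q\operatorname{tr}(R^{-1}X)}$. Restricting (5.1) to $\mathcal D$, we obtain

$$
\sum_E(|X_{ij}|-4\lambda)_+\lesssim\lambda^{-2}\log^2n\,\big(1+\operatorname{tr}(R^{-1}X)\big).
$$

W.o.p. this holds for all $\lambda=2^j\zeta\le1$, $j\ge0$. An entry with $8\lambda<|X_{ij}|\le16\lambda$ satisfies $X_{ij}^2\le32\lambda(|X_{ij}|-4\lambda)$. Summing over the levels with $16\lambda>y$ finishes the proof. □

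We shall also use two elementary inequalities. Let $P_1$ be an orthogonal projection, $X\succeq0$ a matrix of trace $n$, $A$ a symmetric matrix and $\Omega$ an index set. Then

$$
\|X-P_1XP_1\|_*\le2\sqrt{n\operatorname{tr}((I-P_1)X)},\tag{5.2}
$$

$$
\|(P_1AP_1)_{\Omega\Omega}\|_*\le\sqrt{\operatorname{rank}P_1}\,\|A_{\Omega\Omega}\|_F+\|(A-P_1AP_1)_{\Omega\Omega}\|_*.\tag{5.3}
$$

The first is the Cauchy–Schwarz inequality. The second follows from the triangle inequality for the sum of the $\operatorname{rank}P_1$ largest singular values.

**Theorem 5.1** *Suppose that Assumptions 2.1 and 2.2 hold. Suppose also that, for a fixed $\gamma_0>0$, the graph $E$ contains disjoint cliques of size at least $\gamma_0d$ covering at least $\gamma_0n$ indices. Then, for some $c>0$ and large $n$, with probability at least $1-n^{-c}$,*

$$
\|X^*-X^0\|_*\le n^{1-c}.
$$

*On this event $X^*$ has numerical rank $r=20m^2/(7\pi b^2K^2)$, in the following sense. Its $\lceil r\rceil$ largest eigenvalues sum to $n-o(n)$. For each fixed $\gamma\in(0,1)$, its $\lceil\gamma r\rceil$ largest eigenvalues sum to at most $(1-c_\gamma)n$, where $c_\gamma>0$. In particular, $\operatorname{rank}X^*\ge(1-o(1))r$.*

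*Proof* Put $\Delta=X^*-X^0$ and $\rho=\omega^{1/50}$. Lemma 4.1 and $\beta\|X^0\|\lesssim\tau$ give $\langle S,X^*\rangle\lesssim n\epsilon$ w.o.p. Let $P_1\preceq P$ be the spectral projection of $S$ for $[0,\epsilon\rho^{-2}]$. Its rank is $k_1\lesssim r\rho^{-3}$. By (5.2), w.o.p.

$$
\|\Delta-P_1\Delta P_1\|_*=\|X^*-P_1X^*P_1\|_*\lesssim\rho n.\tag{5.4}
$$

It remains to show that $\mathbb E\|P_1\Delta P_1\|_*\lesssim\rho n$.

If $d\le n^{17/20}$, then $s\asymp\alpha$, and Proposition 4.1 gives $\mathbb E\|\Delta\|_F^2\lesssim\omega n^2\zeta^2$. The bound $\|P_1\Delta P_1\|_*\le\sqrt{k_1}\|\Delta\|_F$ then suffices.

If $d>n^{17/20}$, then $n\epsilon\asymp m\zeta^3$. Let $R=((2+\epsilon)I-H)^{-1}$. We have $\operatorname{tr}R=(1+o(1))n$ and $\|R\|_F^2\lesssim n/\epsilon$. By (3.9) for the full eigenbasis, $R$ satisfies the hypotheses of Lemma 5.1 w.o.p. Also $R^{-1}\preceq S+3\epsilon I$, so $\operatorname{tr}(R^{-1}X^*)\lesssim m\zeta^3$ w.o.p.

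Take $y=\omega^{-1/8}\zeta$. W.o.p. $|X^0_{ij}|\le y$ on $E$, and hence

$$
\sum_E\Delta_{ij}^2\le2y\sum_E|\Delta_{ij}|+O(m\zeta^3y^{-1}\log^2n).
$$

Since $|\Delta_{ij}|\le|\xi_{ij}-X^0_{ij}|+|\operatorname{cl}(X^0_{ij})-X^0_{ij}|$, Proposition 4.1 gives $\mathbb E\sum_E|\Delta_{ij}|\lesssim\omega^{1/4}m\zeta$. Moreover $\Delta_{ii}\prec\zeta$. Summing over the given cliques $\Omega$, we obtain

$$
\mathbb E\sum_\Omega\|\Delta_{\Omega\Omega}\|_F^2\lesssim\omega^{1/10}m\zeta^2.
$$

As $k\le\omega d$, (T3) shows that w.o.p. the rows of $U$ in each $\Omega$ form a matrix whose smallest squared singular value is at least $|\Omega|/(2n)$. Therefore

$$
\|(P_1\Delta P_1)_{\Omega\Omega}\|_*\ge\frac{|\Omega|}{2n}\|P_1\Delta P_1\|_*.
$$

Sum (5.3) over the $O(n/d)$ cliques. Passing to diagonal blocks does not increase the nuclear norm, so (5.4) gives

$$
\mathbb E\|P_1\Delta P_1\|_*\lesssim\big(k_1(n/d)\,\omega^{1/10}m\zeta^2\big)^{1/2}+\rho n\lesssim\rho n.
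$$

Markov's inequality proves the first assertion. The statements about eigenvalue sums hold for $X^0$ by (T5) and (3.4). Each such sum changes by at most $\|\Delta\|_*$ on passing to $X^*$. □

**Remark 5.1** In E5, blocks of $n_r+1$ consecutive indices provide the required cliques. In E6, the last $n_r+1$ indices form a clique, which suffices when $n_r\asymp n$. For the complete pattern with $b=1/2$, the asymptotic constants are $K\approx0.991\,n^{21/13}$ and $r\approx0.927\,n^{10/13}$, for every fixed $\sigma$.

## 6 Non-Gaussian data

The following theorem covers E5 and E6 with their original uniform data when $n_r\asymp n$. Its starting matrix is a normalized resolvent power, as in the proof of [3, Theorem 6.1].

**Theorem 6.1** *Suppose that Assumption 2.1 holds and that $E$ contains a clique $\Omega$ with $|\Omega|\ge\gamma_0n$ for a fixed $\gamma_0>0$. Let the $G_{ij}$, $i<j$, be i.i.d. with a fixed bounded, centered law of variance $\sigma^2$. Then*

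$$
\mathbb E|\mathcal A(X^*)|=n^{21/13+o(1)}.
$$

*Proof* Set the diagonal of $G$ to zero and keep the scales of Section 3.1. Now $\tau\asymp\epsilon\asymp n^{-2/13}$ and $\zeta\asymp n^{-5/13}$, so $n\epsilon\asymp n^2\zeta^3$.

The local law outside the spectrum [2, Theorem 10.3] gives the following for each $\delta>0$. W.o.p., on the circle $|z-2-\epsilon|=\epsilon/2$, the entry $((zI-H)^{-1})_{ij}$ is within $n^{\delta-1/2}\epsilon^{-1/4}$ of $\delta_{ij}$ times the semicircle integral of $(z-\lambda)^{-1}$.

Put $R=((2+\epsilon)I-H)^{-1}$ and $X^1=nR^3/\operatorname{tr}R^3$, taking $X^1=I$ if (T5) fails. The semicircle integral of $(2+\epsilon-\lambda)^{-j}$ has order $\epsilon^{3/2-j}$ for $j=2,3$. By Cauchy's formula, $X^1_{ij}-\delta_{ij}\prec\zeta$. Likewise, w.o.p., $R$ satisfies the hypotheses of Lemma 5.1 and $\operatorname{tr}(R^{-1}X^1)\lesssim n\epsilon$.

Define $N$ as in Lemma 4.1, with $X^1$ replacing both $x$ and $X^0$. The bound $N\prec\sqrt\tau$, relation (4.1) and Step 1 use only the entrywise estimate just proved and independence from the bounds. Hence $\tilde X=(I-N)X^1(I-N)$ satisfies (4.3). Moreover, w.o.p.,

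$$
\operatorname{tr}(R^{-1}\tilde X)^{1/2}\le\operatorname{tr}(R^{-1}X^1)^{1/2}+\sqrt{5n}\,\|N\|.
$$

Step 3 produces a feasible $\hat X$ satisfying (4.5) with $A=R^{-1}$. It also gives $\|\hat X\|_F\le n^{1+\delta}\zeta$ w.o.p. for each $\delta>0$.

The matrix $X^*$ minimizes $\operatorname{tr}(R^{-1}X)+\|X\|_F^2/(2s)$ over the feasible set, and $n^2\zeta^2/s\le n\epsilon$. Comparison with $\hat X$ shows that, for any fixed small $\delta>0$, w.o.p.

$$
\operatorname{tr}(R^{-1}X^*)\le n^{1+\delta}\epsilon.\tag{6.1}
$$

Lemma 5.1 then gives

$$
\sum_E(X^*_{ij})^2\,\mathbf 1\{|X^*_{ij}|>y\}\le n^{2+2\delta}\zeta^3/y\qquad(y\ge8\zeta).\tag{6.2}
$$

Taking $y=8\zeta$ yields $\sum_E|X^*_{ij}|\lesssim n^{2+2\delta}\zeta$.

For the lower bound, let $P_1$ be the spectral projection of $R^{-1}$ for $[0,n^{2\delta}\epsilon]$. Its rank is $O(n^{3\delta}\zeta^{-2})$. By (6.1) and (5.2), $\|X^*-P_1X^*P_1\|_*=o(n)$. Since $\|X^*_{\Omega\Omega}\|_*=|\Omega|$, inequality (5.3) gives

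$$
\|X^*_{\Omega\Omega}\|_F^2\gtrsim n^{2-3\delta}\zeta^2.
$$

The diagonal contributes at most $n$, which is negligible. By (6.2), so is the contribution of the off-diagonal entries exceeding $n^{6\delta}\zeta$ in absolute value. Consequently $\sum_E|X^*_{ij}|\gtrsim n^{2-9\delta}\zeta$ w.o.p.

Since $\delta$ is arbitrary and $n^2\zeta\asymp n^{21/13}$, relation (2.1) completes the proof. □

## 7 Conclusion

For Gaussian data and the patterns of Assumption 2.1, equation (1.2) gives the asymptotic size of the active set of (1.1), and one spectral decomposition finds all but a vanishing fraction of it. Only a vanishing fraction of the bounds are active. Nevertheless, under the clique condition they change the exponent of the numerical rank once $m$ exceeds $n^{37/20}$ by a power of $n$.

These results are asymptotic, with small error exponents, and make no accuracy claim at the dimensions tested in [18]. We have not proved a matching upper bound for the exact rank of $X^*$. For non-Gaussian data we have proved only the exponent in Theorem 6.1, and the sharp constant remains open.

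## References

1. Bandeira, A.S., Kunisky, D., Wein, A.S.: Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243
2. Benaych-Georges, F., Knowles, A.: Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055
3. Bhardwaj, A., Narayanan, V.: Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324
4. Boyd, S., Xiao, L.: Least-squares covariance matrix adjustment. SIAM J. Matrix Anal. Appl. **27**, 532–546 (2005)
5. Chen, R.Y., Gittens, A., Tropp, J.A.: The masked sample covariance estimator: an analysis using matrix concentration inequalities. Inf. Inference **1**, 2–20 (2012)
6. de la Peña, V.H., Giné, E.: Decoupling: From Dependence to Independence. Springer, New York (1999)
7. Erdős, L., Yau, H.-T., Yin, J.: Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math. **229**, 1435–1515 (2012)
8. Esfandiari, H., Hajiaghayi, M.: Optimal rank and stability of random semidefinite programs. arXiv:2612.48601
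9. Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32 (1998)
10. Gao, Y., Sun, D.F.: Calibrating least squares semidefinite programming with equality and inequality constraints. SIAM J. Matrix Anal. Appl. **31**, 1432–1457 (2009)
11. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. **25**, 569–590 (2001)
12. Hansen, P.R.: Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162
13. Langford, J., Shawe-Taylor, J.: PAC-Bayes & margins. In: Advances in Neural Information Processing Systems 15 (2002)
14. Malick, J.: A dual approach to semidefinite least-squares problems. SIAM J. Matrix Anal. Appl. **26**, 272–284 (2004)
15. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, Cambridge (2019)
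16. Montanari, A., Sen, S.: Semidefinite programs on sparse random graphs and their application to community detection. In: Proceedings of STOC 2016, pp. 814–827
17. Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Mathematics 1206, pp. 167–241. Springer, Berlin (1986)
18. Shen, C., Wang, Y., Xue, W., Zhang, L.-H.: An accelerated active-set algorithm for a quadratic semidefinite program with general constraints. Comput. Optim. Appl. **78**, 1–42 (2021)
19. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing, pp. 210–268. Cambridge University Press, Cambridge (2012)
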